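# How sensitive is multivariate changes-in-changes to functional form?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changes-in-changes gives the same counterfactual whether an outcome is recorded in levels, in logarithms, or on any other increasing scale. Its multivariate extension by optimal transport does not. We ask how far the answer can move. When the outcomes are transformed one at a time, the movement is governed by the change in the control group's copula. If one of the two control copulas has a smooth positive density, then the trends obtained on all scales agree, in ranks, up to a constant times the Hellinger distance between the copulas. This holds in every dimension, and the linear rate is optimal. For strongly log-concave copulas we give an explicit bound with a sharp, dimension-free constant. In contrast, if transformations may mix the outcomes and the control distribution changes at all, then every coupling of the two periods can be approached.

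## 1 Introduction

A difference-in-differences study learns a time trend from a control group and applies it to a treated group. The researcher must first decide how to record the outcome. For the linear estimator this choice matters: Roth and Sant'Anna (2023) show that parallel trends survives all monotone transformations only under a strong condition on the distributions. The changes-in-changes (CiC) estimator of Athey and Imbens (2006) removes the choice. It matches ranks, so its counterfactual is the same on every increasing scale.

Torous, Gunsilius and Rigollet (2021), henceforth TGR, extend CiC to vectors of outcomes. They assume that the production functions are cyclically comonotone, which makes the trend a Brenier map. This captures changes in dependence that are missed by tensorized CiC, which treats each outcome separately. The assumption involves an inner product, however, so the choice of scale returns. In their application, full-time and part-time employment could be measured in workers, hours or logarithms, or replaced by total employment and the full-time share. How much of the conclusion is due to this choice?

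Earlier work covers the extreme cases. When two laws share a copula, the Brenier map acts coordinatewise (Cuesta-Albertos et al., 1993). When the units become infinitely unequal, it tends to a Knothe–Rosenblatt map (Carlier et al., 2010). De Lara and Ganassali (2025) determine when several such matchings coincide, and Braun et al. (2026) show that counterfactuals built from Brenier maps can depend on a latent reference law.

There is also a large literature on the stability of Brenier maps, including Gigli (2011), Delalande and Mérigot (2023), and a recent sharp exponent for uniform sources (OpenAI, 2026). These results fix the cost. After a change of scale, their constants depend on the transformed laws and their errors are measured in the transformed units. They therefore give no control over all scales at once.

**Our contribution.** We prove a stability theorem that is uniform over all increasing transformations of the individual outcomes (Theorem 1). It bounds the sensitivity of a treatment effect by the product of two observable quantities: the baseline imbalance between the groups and the change in the control copula. Under log-concavity the constant can be made explicit (Theorem 2). We then show that the restriction to one outcome at a time is essential. With a smooth invertible recoding that mixes the outcomes, the same in both periods, the method can return essentially any coupling (Theorem 3).

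## 2 The Causal Model and Its Functional Forms

### 2.1 The multivariate changes-in-changes model

A unit's untreated outcome in period $t\in\{0,1\}$ is $h_t(U_t)\in\mathbb R^d$. The law of the latent variable $U_t$ may differ between groups but not between periods. Write $\mu_0,\mu_1$ for the control outcome laws and $\mu_0^\star$ for the treated law before treatment. If $h_0$ is invertible, the trend $\mathsf d=h_1\circ h_0^{-1}$ pushes $\mu_0$ to $\mu_1$, and the counterfactual law of the treated is $\mathsf d_\#\mu_0^\star$.

TGR require that, for every cycle $u_1,\dots,u_m,u_{m+1}=u_1$,
$$\sum_{i=1}^m\langle h_0(u_i),h_1(u_i)-h_1(u_{i+1})\rangle\ge0 .$$
Identification then follows from the theorem of Brenier (1991) and McCann (1995): an absolutely continuous law has exactly one cyclically monotone coupling with any other law, and this coupling is induced by the gradient of a convex function.

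**Assumption 1.** The laws $\mu_0,\mu_1$ are absolutely continuous, and the support of each one-dimensional marginal is an interval. The treated law has a density $R=d\mu_0^\star/d\mu_0$.

This assumption is in force throughout. Let $F_t=(F_{t,1},\dots,F_{t,d})$ apply the marginal distribution functions of $\mu_t$ coordinatewise. Then $c_t=(F_t)_\#\mu_t$ is the control copula in period $t$, and the tensorized CiC trend is $F_1^{-1}\circ F_0$.

### 2.2 Changing the scale of the outcomes

A *scale* is a pair of maps
$$f(y)=(f_1(y_1),\dots,f_d(y_d)),\qquad g(y)=(g_1(y_1),\dots,g_d(y_d)).$$
The components are continuous and strictly increasing on the interiors of the marginal supports, and $f_\#\mu_0$, $g_\#\mu_1$ must be absolutely continuous. Usually $f=g$, but we allow period-specific choices such as deflators.

Assuming that $f\circ h_0$ and $g\circ h_1$ are cyclically comonotone gives the trend
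$$\mathsf d_{f,g}=g^{-1}\circ\nabla\varphi\circ f,$$
where $\nabla\varphi$ is the Brenier map from $f_\#\mu_0$ to $g_\#\mu_1$. The laws $(\mathsf d_{f,g})_\#\mu_0^\star$ form the identified set for a researcher who accepts TGR's assumption on some scale but does not know which.

We compare trends in ranks, through
$$T_{f,g}=F_1\circ\mathsf d_{f,g}\circ F_0^{-1}.$$
This is itself the trend from $c_0$ to $c_1$ on the scale $(f\circ F_0^{-1},g\circ F_1^{-1})$. In ranks, tensorized CiC is the identity map.

## 3 Sensitivity to Functional Form

All proofs are in Appendix A.

### 3.1 A bound that holds on every scale

Call a probability density $e^\ell$ on $[0,1]^d$ *$L$-smooth* if $\ell\in C^2$, $|\nabla\ell|\le L$ and $\|\nabla^2\ell\|\le L$. The copula of any smooth positive density on a compact box has this property for some $L$. The Hellinger distance between densities is $H(\rho,\rho')=\|\sqrt\rho-\sqrt{\rho'}\|_{L^2}$.

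**Theorem 1.** *Suppose that one of $c_0,c_1$ is $L$-smooth, and let $1\le p<2$. There is a constant $C=C(d,L,p)$ such that, for every scale $(f,g)$,*
$$\|T_{f,g}-\mathrm{id}\|_{L^p(c_0)}\le C\,H(c_0,c_1).$$

Nothing is assumed about the other copula, about how much the marginals change, or about the derivatives of $f$ and $g$. A scale may give overwhelming weight to one outcome in some regions and to another outcome elsewhere.

The proof uses two features of a Brenier map that survive every change of scale. Its Jacobian satisfies the Hadamard–Fischer inequalities. Also, the coordinates of its displacement have the signs of the partial derivatives of a single potential. A displacement much larger than $H(c_0,c_1)$ would have to circulate mass, possibly within thin slices of the cube. Together, the two features prevent this.

**Corollary 1.** *In the setting of Theorem 1, let $\psi$ satisfy $|\psi(y)-\psi(y')|\le|F_1(y)-F_1(y')|$. The counterfactual means of $\psi$ on any two scales differ by at most*
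$$C(d,L)\,\|R-1\|_{L^3(\mu_0)}\,H(c_0,c_1).$$

For example, $\psi(y)=by_k$ qualifies if the $k$th marginal density of $\mu_1$ is at least $b$ on its support. The scale thus matters little when the groups are similar at baseline or when the copula is stable.

For a converse, let $\Delta$ be the diameter of $\{T_{f,g}\}$ in $L^1(c_0)$, and let $W_1$ be the 1-Wasserstein distance.

**Proposition 1.** *Multiply outcome $k$ by $\lambda$ in both periods. As $\lambda\to\infty$, the $k$th coordinate of the trend in ranks tends to $x_k$ in $L^1(c_0)$. Consequently $\Delta\ge W_1(c_0,c_1)/d$, and $\Delta=0$ if and only if $c_0=c_1$.*

Under the hypothesis of Theorem 1 we obtain
$$d^{-1}W_1(c_0,c_1)\le\Delta\le2C\,H(c_0,c_1).$$
If $c_0$ is $L$-smooth and $c_1=(1-t)c_0+tc$ for a bounded copula density $c\ne c_0$, both sides have order $t$. The linear rate is therefore optimal.

### 3.2 Explicit constants under log-concavity

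Theorem 1 has a non-explicit constant, and it excludes correlated Gaussian copulas, whose densities are unbounded. The next result addresses both points.

**Theorem 2.** *Let $z$ apply an increasing homeomorphism $(0,1)\to\mathbb R$ to each coordinate. Suppose that $z_\#c_0$ has density $e^{-V}$, with $V\in C^2$ and $\nabla^2V\succeq\kappa I$ for some $\kappa>0$. Then, for every scale,*
$$\int|z(T_{f,g}(x))-z(x)|^2\,dc_0(x)\le\frac2\kappa\,\mathrm{KL}(c_1\|c_0).$$
*The factor $2$ cannot be improved.*

For a Gaussian copula with nonsingular correlation matrix $\Sigma$, take $z$ to be the normal scores and $\kappa=1/\lambda_{\max}(\Sigma)$.

Talagrand's inequality (Talagrand, 1996; Otto and Villani, 2000) gives this bound for the best coupling. Theorem 2 gives it for the coupling selected on every scale. Its proof is a short adaptation of Cordero-Erausquin (2002).

### 3.3 Transformations that mix the outcomes

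For a smooth diffeomorphism $\Phi$ of $\mathbb R^d$, let $\mathsf d_\Phi=\Phi^{-1}\circ\nabla\varphi\circ\Phi$, where $\nabla\varphi$ is the Brenier map from $\Phi_\#\mu_0$ to $\Phi_\#\mu_1$. If $d=1$ or $\mu_0=\mu_1$, this trend does not depend on $\Phi$. In every other case the dependence is as large as possible.

**Theorem 3.** *Let $d\ge2$ and $\mu_0\ne\mu_1$. The couplings $(\mathrm{id},\mathsf d_\Phi)_\#\mu_0$ are weakly dense in the set of all couplings of $\mu_0$ and $\mu_1$.*

Hence every law $\int R(x)\,\pi(dx,\cdot)$, with $\pi$ an arbitrary coupling, is a limit of counterfactuals produced by the method.

## 4 Two Stylized Examples

### 4.1 A change in correlation

Let $\mu_0=N(0,I_2)$, and let $\mu_1$ be centered Gaussian with unit variances and correlation $\vartheta$. Under changes of units the trend is linear with positive determinant. By Proposition 1, putting all weight on the first outcome gives the limit
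$$(x_1,x_2)\mapsto\big(x_1,\ \vartheta x_1+\sqrt{1-\vartheta^2}\,x_2\big).$$
Its mean squared displacement is $2-2\sqrt{1-\vartheta^2}$. The bound in Theorem 2 is $-\log(1-\vartheta^2)$. The ratio tends to one as $\vartheta\to0$, which proves that the factor $2$ is sharp.

Now take $\mu_0^\star=N((a,0),I_2)$. Changes of units move the counterfactual mean of the second outcome from $0$ to $a\vartheta$. By Theorem 2 and Cauchy–Schwarz, its absolute value on any scale is at most
$$\sqrt{e^{a^2}-1}\,\sqrt{-\log(1-\vartheta^2)}\sim|a\vartheta|\qquad(a,\vartheta\to0).$$

### 4.2 Weak closeness of the copulas is not enough

Let $\mu_0$ be uniform on $[0,1]^2$, and let $\mu_1$ have density $1+\frac12\sin(2\pi ny_1)\cos(\pi y_2)$. Both are copulas, and $\mu_1\to\mu_0$ weakly as $n\to\infty$.

Putting all weight on the first outcome gives the Knothe–Rosenblatt map (Carlier et al., 2010), described by
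$$x_1=y_1,\qquad x_2=y_2+\tfrac1{2\pi}\sin(2\pi ny_1)\sin(\pi y_2).$$
Putting all weight on the second gives $x_2=y_2$. Thus $\Delta\ge2/\pi^3$ for every $n$, and no Wasserstein distance can replace $H$ in Theorem 1.

## 5 Discussion

Multivariate CiC depends on the scale exactly when it differs from tensorized CiC, namely when the control copula changes. For smooth copulas, a small change cannot be amplified by rescaling the individual outcomes, however extreme the rescaling. The decision about which variables count as the outcomes has no such protection and needs a substantive justification.

Our results concern population distributions. We have not obtained an explicit constant in Theorem 1, nor settled its endpoint $p=2$.

## Appendix A. Proofs of Stated Results

For $S\subset[d]=\{1,\dots,d\}$, an *$S$-slice* of a box is obtained by fixing the coordinates outside $S$. A *$k$-line* is a $\{k\}$-slice. Integrals without a stated measure are Lebesgue integrals.

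### A.1 Regular trends

Let $K$ be a compact box. Call $T:K\to K$ *regular* if $T=g^{-1}\circ\nabla\varphi\circ f$, where:

- each $f_k,g_k$ is smooth with positive derivative;
- $\varphi$ has a Hölder continuous, positive definite Hessian on $f(K)$;
- $T_k(x)=x_k$ on the two faces orthogonal to $e_k$.

Such a map is injective by strict convexity and onto by the Poincaré–Miranda theorem. It is therefore a $C^1$ diffeomorphism preserving every face. On any $S$-slice, the map $T_S=(T_k)_{k\in S}$ is again regular.

Write
$$u=T-\mathrm{id},\qquad\alpha_k=\partial_kT_k,\qquad\sigma_k=1/\big((DT)^{-1}\big)_{kk}.$$
The matrix $DT$ is a positive definite matrix multiplied on both sides by positive diagonal matrices. The Hadamard–Fischer inequalities and Jacobi's identity for complementary minors give
$$\prod_{k\notin S}\sigma_k\le\frac{\det DT}{\det(DT)_{SS}}\le\prod_{k\notin S}\alpha_k. \tag{1}$$
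In particular, $0<\sigma_k\le\alpha_k$ and $\log\det DT\le\operatorname{div}u$.

The function $\phi(x)=\varphi(f(x))-\sum_k\int^{x_k}g_kf_k'$ satisfies
$$\partial_k\phi=f_k'(x_k)\big(g_k(T_k)-g_k(x_k)\big),\qquad\text{so}\qquad\operatorname{sgn}\partial_k\phi=\operatorname{sgn}u_k. \tag{2}$$

**Lemma 1.** *(a) Between positive Hölder densities on $K$, the trend on a smooth scale with positive derivatives is regular.*

*(b) Let $(f,g)$ be a scale for $(\mu,\nu)$. Suppose that $\mu^n\to\mu$ and $\nu^n\to\nu$ weakly, and that scales $(f^n,g^n)$ converge to $(f,g)$ locally uniformly. Then the couplings induced by the trends converge weakly.*

*Proof.* (a) We use reflection, as in Jhaveri (2019). Choose a vertex of $K$, translate its images under $f$ and $g$ to the origin, and extend the transformed densities evenly across the coordinate hyperplanes.

By Caffarelli's regularity theory (Caffarelli, 1992), the Brenier potential between Hölder densities bounded above and below on bounded convex domains has a locally Hölder, positive definite Hessian in the interior. This applies to the doubled boxes.

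By uniqueness, their Brenier map commutes with the reflections. Monotonicity between a point and its mirror image shows that it preserves the orthants. It therefore restricts to the original Brenier map and preserves the faces through the chosen vertex. Every point of $f(K)$ is interior to the doubled box for some vertex.

(b) Each support point of a weak limit is a limit of support points. Hence any limit coupling is cyclically monotone on the scale $(f,g)$. The Brenier–McCann theorem identifies it. ∎

### A.2 A truncation estimate

Let $T$ be regular on $[0,1]^d$, and let $\rho=e^\ell$ be $L$-smooth. Then $|\ell|\le L\sqrt d$, so integrals against $\rho$ and against Lebesgue measure are comparable. Put
$$J=\frac{\rho(T)\det DT}{\rho},\qquad w_k=|\sqrt{\alpha_k}-1|+|\sqrt{J/\sigma_k}-1|.$$
A change of variables gives $\int J\rho=1$ and
$$H^2:=H(\rho,T_\#\rho)^2=\int(\sqrt J-1)^2\rho .$$

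The next estimate is modelled on the truncation method for elliptic equations with measure data (Boccardo and Gallouët, 1989).

**Lemma 2.** *For every $k$ and $\tau>0$,*
$$\int_{\{|u_k|<\tau\}}w_k^2\le C(d,L)\Big(H^2+\int\min(|u|,\tau)\,|u|\Big).$$

*Proof.* Let $\beta=\max(-\tau,\min(u_k,\tau))$ and $\chi=\mathbf 1_{\{|u_k|<\tau\}}$. In this proof $\mathbb E$ denotes integration against $\rho$. Define
$$U_0=\frac{\rho(x+\beta e_k)}{\rho(x)}\,\alpha_k^{\chi},\qquad U_1=J\,\frac{\rho(T-\beta e_k)}{\rho(T)}\,\sigma_k^{-\chi}.$$
On each $k$-line, $x_k\mapsto x_k+\beta$ is an increasing Lipschitz bijection of $[0,1]$ with derivative $\alpha_k^\chi$ almost everywhere. Hence $\mathbb EU_0=1$. The same argument for $T^{-1}$, followed by the substitution $y=T(x)$, gives $\mathbb EU_1=1$.

Since $\sigma_k\le\alpha_k$, we have $U_0U_1\ge Je^\xi$, where
$$\xi=\int_0^\beta\big[\partial_k\ell(x+se_k)-\partial_k\ell(T-\beta e_k+se_k)\big]\,ds,\qquad|\xi|\le L|\beta||u|\le C.$$

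Set $Z=(U_0U_1)^{1/4}$ and $Z_0=(Je^\xi)^{1/4}\le Z$. Let $B=H^2+\mathbb E|\beta||u|$. Then
$$\mathbb E(\sqrt{U_0}-\sqrt{U_1})^2+2\,\mathbb E(Z^2-Z_0^2)=2-2\,\mathbb EZ_0^2\le H^2+\mathbb E\sqrt J\,|\xi|\le CB.$$
The last step uses $\sqrt J\le2+(\sqrt J-1)^2$.

The number $Z$ lies between $\sqrt{U_0}$ and $\sqrt{U_1}$. Moreover,
$$(Z-Z_0)^2\le Z^2-Z_0^2,\qquad|Z_0-1|\le C\big(|\sqrt J-1|+|\xi|\big).$$
It follows that $\mathbb E(\sqrt{U_i}-1)^2\le CB$ for $i=0,1$. Where $\chi=1$, we have
$$w_k\le C\big(|\sqrt{U_0}-1|+|\sqrt{U_1}-1|+|\beta|\big).$$
Since $\beta^2\le|\beta||u|$, the estimate follows. ∎

### A.3 Absence of circulation

In this subsection and the next, we suppress the index $n$ of a sequence.

**Lemma 3.** *Consider sequences of $C^1$ vector fields $v$ and $C^1$ functions $\phi$ on $[0,1]^d$. Suppose that $\operatorname{sgn}v_k=\operatorname{sgn}\partial_k\phi$, and that $v_k=0$ when $x_k\in\{0,1\}$. Put $D_k=\partial_kv_k$, and assume:*

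1. *$\|\sum_kD_k\|_{L^1}\to0$;*
2. *each sequence $D_k$ is uniformly integrable;*
3. *$\omega(\tau):=\max_k\limsup_n\int_{\{|v_k|\le\tau\}}|D_k|$ tends to $0$ as $\tau\to0$.*

*Then $\|v\|_{L^1}\to0$.*

*Proof.* We construct a random walk along the coordinate directions in which $v$ is not small. We show that a suitable rank of $\phi$ is almost constant along this walk, and that this is impossible unless $v\to0$.

*Step 1: the walk.* For $x,y$ on a common $k$-line, let
$$\gamma_k(x,y)=\min\Big(1,\min_{[x,y]}|v_k|\Big).$$
Let $X_0$ be uniform on the cube. At each step, choose $k$ uniformly, propose a uniform point $y$ on the $k$-line through the current point $x$, and move there with probability $\gamma_k(x,y)$.

The symbol $\iint$ will mean integration over $x$ in the cube and $y$ on its $k$-line. Put $\lambda_k(x)=\int\gamma_k(x,y)\,dy$.

The chain is stationary and reversible. Its transition operator $Q$ satisfies $0\preceq Q\preceq I$, because
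$$\langle a,(I-Q)a\rangle=\frac1{2d}\sum_k\iint\gamma_k(x,y)\,(a(x)-a(y))^2\le\|a\|_{L^2}^2 .$$

Fix $k$ and $\tau\in(0,1)$. Let $I(x)$ be the component of $\{|v_k|>\tau\}$ containing $x$ on its $k$-line, and let it be empty if $|v_k(x)|\le\tau$. At the ends of such an interval, $|v_k|=\tau$. Hence
$$\big|\{|v_k|>2\tau,\ |I|<h\}\big|\le h\,\|D_k\|_{L^1}/\tau .$$

Suppose that $|b|\le1$ and $\int_{\{|I|\ge h\}}|b|\to0$ for every $h>0$. Then $b\,\mathbf 1_{\{|v_k|>2\tau\}}\to0$ in measure, and uniform integrability gives
$$\limsup_n\int|b|\,\big(\min(1,|v_k|)+|D_k|\big)\le2\tau+\omega(2\tau). \tag{3}$$
Since $\lambda_k\ge\tau h$ on $\{|I|\ge h\}$, letting $\tau\to0$ shows that, for $|b|\le1$,
$$\int\lambda_k|b|\to0\quad\Longrightarrow\quad\int|b||D_k|\to0. \tag{4}$$

*Step 2: a maximal set of directions.* Suppose that the conclusion fails. Since $\|v_k\|_{L^1}\le\|D_k\|_{L^1}$, (4) shows that $\int\lambda_k\not\to0$ for some $k$.

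Consider the sets $S$ for which, for some fixed $N$, the event
$$\mathcal M=\{\text{the first $N$ steps include a move in every direction of $S$}\}$$
has probability not tending to zero. Choose a maximal such $S$, which is nonempty, and a corresponding $N$. Along a subsequence, $\mathbb P(\mathcal M)\ge c>0$.

Let $b(x)=\mathbb P(\mathcal M\mid X_0=x)$. For $k\notin S$ and fixed $j$, reversibility shows that $d^{-1}\int\lambda_kQ^jb$ is at most the probability of moving in every direction of $S\cup\{k\}$ within $N+j+1$ steps. By maximality it tends to zero.

Choose $j_n\to\infty$ slowly, and put $a=Q^{j_n}b$, so that $0\le a\le1$. Then
$$\int\lambda_ka\to0\quad(k\notin S),\qquad\mathbb E\big(a(X_1)-a(X_0)\big)^2\le\frac1{j_n},\qquad\int ab\ge c^2. \tag{5}$$
The last two statements follow from the spectral theorem, using $0\preceq Q\preceq I$ and $Q1=1$.

*Step 3: the rank of $\phi$ is almost constant.* Let $\theta(x)$ be the $|S|$-dimensional measure of
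$$\{y\text{ in the $S$-slice through }x:\ v_S(y)\ne0,\ \phi(y)\le\phi(x)\}.$$
Define
$$G_k=\iint\gamma_k(x,y)\,a(x)\,|\theta(x)-\theta(y)|.$$
For $k\notin S$, both $G_k$ and $\int a\theta D_k$ tend to zero, by (4) and (5).

For $k\in S$, fix $\tau$. Let $\bar a(x)$ be the average of $a$ over $I(x)$, or zero if $I(x)$ is empty. By (5),
$$\int_{\{|I|\ge h\}}|a-\bar a|\le\frac1{\tau h}\iint\gamma_k(x,y)\,|a(x)-a(y)|\to0,$$
so (3) applies to $a-\bar a$.

On each interval $I$, the function $\theta$ is monotone in the direction given by the sign of $v_k$. Integration by parts gives, for $x,y\in I$,
$$-\int_I\theta D_k=\int_I(|v_k|-\tau)\,|d\theta|\ge(\gamma_k(x,y)-\tau)\,|\theta(x)-\theta(y)|.$$
Pairs that do not lie in a common interval have $\gamma_k\le\tau$. Since $|I|\le1$, we obtain
$$\iint\gamma_k(x,y)\,\bar a(x)\,|\theta(x)-\theta(y)|\le\tau-\int\bar a\,\theta D_k .$$
Replace $\bar a$ by $a$ using (3), and let $\tau\to0$. This yields $\limsup_n\big(G_k+\int a\theta D_k\big)\le0$.

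Summing over all $k$ and using hypothesis 1 gives $\sum_kG_k\to0$. By stationarity and (5),
$$\mathbb E\big[a(X_0)\,|\theta(X_N)-\theta(X_0)|\big]\to0. \tag{6}$$

*Step 4: contradiction.* Let $\mathcal M'$ be the part of $\mathcal M$ on which the first $N$ steps include no move outside $S$. By maximality, $\mathbb P(\mathcal M\setminus\mathcal M')\to0$.

On $\mathcal M'$, the point $X_N$ lies in the slice of $X_0$ and has $v_S(X_N)\ne0$. Its $S$-coordinates are given by $|S|$ distinct ones among the $N$ independent uniform proposals. There are at most $N^d$ ways to choose these.

Within a slice, the level sets of $\phi$ are null in $\{v_S\ne0\}=\{\nabla_S\phi\ne0\}$. So $\theta$ pushes Lebesgue measure on this set to Lebesgue measure on an interval. It follows that
$$\mathbb P\big(\mathcal M',\ |\theta(X_N)-\theta(X_0)|\le\eta\big)\le2N^d\eta .$$
By (5), the expectation in (6) is at least $\eta\,(c^2-2N^d\eta-o(1))$. For small $\eta$ this contradicts (6). ∎

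### A.4 Proof of Theorem 1

Exchanging the periods transposes the coupling, so we may assume that $c_0$ is $L$-smooth. Approximate $c_1$ in $L^1$ by smooth positive densities. Approximate the scale locally uniformly on $(0,1)^d$ by smooth scales with positive derivatives on $[0,1]^d$. By Lemma 1, it suffices to prove
$$\|u\|_{L^p(\rho)}\le C(d,L,p)\,H(\rho,T_\#\rho) \tag{7}$$
for all regular $T$ and all $L$-smooth densities $\rho$, which need not be copulas.

We argue by contradiction, assuming (7) in all smaller positive dimensions. Fix $q\in(p,2)$ and $r\in(1,q)$.

*Step 1: a small counterexample.* If (7) fails, there is a sequence of pairs $(\rho,T)$ with $\|u\|_{L^p(\rho)}>n^2H$. Keep the scale of $T$, and consider the trend from $\rho$ to $(1-t)\rho+tT_\#\rho$.

By Lemma 1, this trend is regular and the norm of its displacement is continuous in $t$. At $t=0$ it is the identity, since $g\circ f^{-1}$ is the gradient of a convex function. The Hellinger distance never exceeds $H$.

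Choose $t$ so that the norm of the displacement is divided by $n$. We may thus assume that
$$0<\|u\|_{L^p}\to0,\qquad H=o(\|u\|_{L^p}).$$

*Step 2: the dominant amplitude.* Choose $A\in(0,\sqrt d\,]$ so that, with $m=|\{|u|>A\}|$,
$$A^qm\ge\tfrac12\sup_{s>0}s^q\,|\{|u|>s\}|.$$
The weak $L^q$ norm controls the $L^p$ norm, $u$ is bounded, and $m^{2/q}\le m$. Therefore
$$|\{|u|>tA\}|\le2t^{-q}m\quad(t>0),\qquad A^qm\to0,\qquad H^2=o(A^2m). \tag{8}$$
Integrating the first bound and applying Lemma 2 gives
$$\int_{\{|u_k|<tA\}}w_k^2\le C\big(t^{2-q}+o(1)\big)A^2m, \tag{9}$$
where the $o(1)$ does not depend on $t$.

Taking $t=2/A$ in (9), and separately combining (8) and (9) with Chebyshev's inequality, we get
$$\int w_k^2\le CA^qm,\qquad|\{w_k>tA\}|\le Ct^{-q}m\quad(t\ge1). \tag{10}$$
Since $|\partial_ku_k|\le2w_k+w_k^2$, this implies
$$\int\big(|\partial_ku_k|-2A\big)_+\le CAm. \tag{11}$$

*Step 3: the slices that carry the displacement.* Let $M_S(x)$ be the average of $|u|/A$ over the $S$-slice through $x$. By Jensen's inequality and (8),
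$$\int(M_S-t)_+\le Ct^{1-q}m\qquad(t>0). \tag{12}$$

Choose $S$ maximal among the sets for which $|\{M_S>c\}|/m\not\to0$ for some $c>0$. The empty set qualifies, so such an $S$ exists. Put $E=\{M_S>c\}$, which is a union of $S$-slices. After passing to a subsequence and using (12), we have $m/C\le|E|\le Cm$.

We claim that
$$\int_E|u_k|=o(Am)\qquad(k\notin S). \tag{13}$$
For any $\eta,t>0$, (12) gives
$$\int_EM_{S\cup\{k\}}\le\eta|E|+t\,|\{M_{S\cup\{k\}}>\eta\}|+Ct^{1-q}m.$$
The middle term is $o(m)$ by maximality. Hence the left side is $o(m)$.

Now divide each $k$-line into intervals of equal length $h$. Bound $|u_k|$ on each interval by its average plus its total variation there. By (11),
$$\int_E|u_k|\le\frac Ah\int_EM_{S\cup\{k\}}+ChAm .$$
Since $h$ can be arbitrarily small, (13) follows.

*Step 4: selecting one slice.* Let $j_n\to\infty$ slowly. By (8)–(10), the following functions have bounded averages over $E$:
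$$\Big(\frac{|u|}A\Big)^r,\qquad\Big(\frac{w_k}A\Big)^r,\qquad\frac{w_k^2}{A^q},\qquad\sum_{j=1}^{j_n}2^{j(1-q/2)}\frac{w_k^2}{A^2}\,\mathbf 1_{\{|u_k|<2^{-j}A\}}. \tag{14}$$
By (8) and (13), the averages over $E$ of $(\sqrt J-1)^2/A^2$, and of $|u_k|/A$ for $k\notin S$, tend to zero.

Markov's inequality gives an $S$-slice in $E$ on which all these finitely many statements still hold. From now on, integrals and convergence in measure refer to this slice, identified with $[0,1]^S$. We have
$$\int|u_S|\ge(c-o(1))A, \tag{15}$$
so $S\ne\emptyset$. The last function in (14) gives, for every $k$,
$$\lim_{\tau\to0}\limsup_n\int_{\{|u_k|<\tau A\}}\frac{w_k^2}{A^2}=0. \tag{16}$$

For $k\notin S$, we have $u_k/A\to0$ in measure, so (16) gives $w_k/A\to0$ in measure. Thus $J$, and $\alpha_k,\sigma_k$ for $k\notin S$, all equal $1+o(A)$ in measure. By (1) and the bound on $\nabla\ell$,
$$J_S:=\frac{\rho(T_S,x_{S^c})\,\det(DT)_{SS}}{\rho(x)}=1+o(A)\quad\text{in measure}. \tag{17}$$
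This is the quantity $J$ for the regular map $T_S$ and the conditional density of $\rho$ on the slice. That density is again $L$-smooth.

Along a further subsequence, either $A$ is bounded away from zero or $A\to0$.

*Step 5: $A$ bounded away from zero.* By (8), $m\to0$. Then $0<|E|<1$ for large $n$, so $S\ne[d]$.

The squared Hellinger distance on the slice is $2-2\mathbb E\sqrt{J_S}$, where $\mathbb E$ refers to the conditional density. It tends to zero by (17). The induction hypothesis gives $\int|u_S|\to0$, contradicting (15).

*Step 6: $A\to0$.* We apply Lemma 3 on the slice to $v_k=\rho u_k/A$, $k\in S$. The sign condition is (2). We have
$$D_k=\frac\rho A\big(\alpha_k-1+u_k\partial_k\ell\big),\qquad|D_k|\le\frac CA\big(w_k+|u_k|+w_k^2\big).$$
By (14), the first two terms of this bound are bounded in $L^r$, and the third has integral $O(A^{q-1})\to0$. This gives hypothesis 2. Together with (16), it also gives hypothesis 3.

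Applying (1) to $T_S$ and Taylor's formula to $\ell$ gives
$$\sum_{k\in S}D_k\ge\frac\rho A\big(\log J_S-L|u|^2\big).$$
The right side tends to zero in measure, by (17) and because $|u|^2/A=A(|u|/A)^2$. By uniform integrability, the negative part of $\sum_{k\in S}D_k$ tends to zero in $L^1$. The sum has integral zero, so its positive part does too. This is hypothesis 1.

Lemma 3 now gives $\int|u_S|=o(A)$, contradicting (15). This proves (7). ∎

### A.5 Proofs of Corollary 1 and Proposition 1

Let $\mathsf d,\mathsf d'$ be the trends on two scales. Both push $\mu_0$ to $\mu_1$, so
$$\int(\psi\circ\mathsf d-\psi\circ\mathsf d')\,d\mu_0^\star=\int(R-1)(\psi\circ\mathsf d-\psi\circ\mathsf d')\,d\mu_0 .$$
Hölder's inequality and Theorem 1 with $p=3/2$ prove the corollary.

For the proposition, any two support points $(x,y),(x',y')$ of the coupling satisfy
$$(x_k-x_k')(y_k-y_k')+\lambda^{-2}\sum_{j\ne k}(x_j-x_j')(y_j-y_j')\ge0 .$$
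Every weak limit as $\lambda\to\infty$ therefore couples the $k$th coordinates monotonically, so their ranks agree. This proves the convergence.

It follows that $\|T_k-x_k\|_{L^1(c_0)}\le\Delta$ for every $T=T_{f,g}$ and every $k$. Summing over $k$ gives $W_1(c_0,c_1)\le d\Delta$. If $c_0=c_1$, the identity in ranks is cyclically monotone on every scale, so $\Delta=0$. ∎

### A.6 Proof of Theorem 2

Let $T$ be regular on a box $K$. Let $\mu$ be the normalized restriction of $e^{-V}$ to $K$, and let $\nu=T_\#\mu$. By a change of variables, (1), and strong convexity,
$$\mathrm{KL}(\nu\|\mu)=\int\big(V(T)-V-\log\det DT\big)\,d\mu\ge\int\Big(\langle\nabla V,u\rangle-\operatorname{div}u+\frac\kappa2|u|^2\Big)d\mu .$$
The first two terms on the right integrate to zero, because $u$ is tangent to the boundary.

In general we may assume that $\mathrm{KL}(c_1\|c_0)<\infty$. Condition $z_\#c_0$ and $z_\#c_1$ on $[-n,n]^d$. Truncate their density ratio above and below, then mollify and renormalize it. This can be done so that the laws converge weakly and the relative entropies converge.

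Approximate the scale locally uniformly by smooth ones. Lemma 1 and lower semicontinuity of the quadratic cost give the inequality. Sharpness was shown in Section 4.1. ∎

### A.7 Proof of Theorem 3

Fix a coupling $\pi$. Let $P$ be the set where the density of $\mu_0$ exceeds that of $\mu_1$, and put $\delta=\mu_0(P)-\mu_1(P)>0$. Let $(C_i)$ be any finite Borel partition refining $\{P,P^c\}$, and write $\pi_{ij}=\pi(C_i\times C_j)$. It suffices to approximate these numbers.

We first order the outcome space so that monotone matching nearly reproduces them. The construction resembles a Rokhlin tower.

*Step 1: layers.* Fix $N$ and put $\eta=(N+1/\delta)^{-1}$. By Lyapunov's convexity theorem, there is a partition $E_*,E_1,\dots,E_N$ such that, for all $i$, all $1\le l\le N$, and $t=0,1$,
$$\mu_t(E_l\cap C_i)=\eta\,\mu_t(C_i),\qquad\mu_t(E_*\cap C_i)=\frac\eta\delta\,\mu_t(C_i).$$
Arrange the sets in the order
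$$E_*\cap P,\quad E_1,\quad\dots,\quad E_N,\quad E_*\setminus P.$$
The $\mu_0$-mass of the first set exceeds its $\mu_1$-mass by exactly $\eta$. Monotone matching therefore sends the $\mu_0$-mass of $E_l$ to the $\mu_1$-mass of $E_{l+1}$ for each $l<N$.

*Step 2: the order within each layer.* Cut $E_*\cap P$, $E_1$ and $E_*\setminus P$ along the cells $C_i$, and order the pieces of each arbitrarily.

Suppose that $E_l$ has been cut into ordered pieces, each inside a cell. Cut $E_{l+1}\cap C_j$ into pieces $B_j'$, one for each piece $B$ of $E_l$, with
$$\mu_1(B_j')=\pi_{ij}\,\frac{\mu_0(B)}{\mu_0(C_i)}\qquad\text{when }B\subset C_i .$$
Here $0/0=0$. The cut is possible because these masses sum over $B$ to $\eta\mu_1(C_j)$.

Order the new pieces first by $B$ and then by $j$. Since $\sum_j\mu_1(B_j')=\mu_0(B)$, monotone matching sends $B$ to $\bigcup_jB_j'$.

Let $\Psi$ send the $s$th piece in the final order to $se_1$. The monotone coupling of $\Psi_\#\mu_0$ and $\Psi_\#\mu_1$ sends mass at least $(N-1)\eta\,\pi_{ij}$ from pieces in $C_i$ to pieces in $C_j$.

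*Step 3: realization by diffeomorphisms.* There are smooth diffeomorphisms $\Phi_n\to\Psi$ in $(\mu_0+\mu_1)$-measure. Indeed, by the Lebesgue density and Vitali covering theorems, the pieces can be approximated by finite unions of pairwise disjoint closed balls. Since $d\ge2$, a diffeomorphism can send the centers to distinct points arbitrarily near their assigned values. Precede it with a diffeomorphism that contracts each ball sufficiently toward its center.

Put $\pi^n=(\mathrm{id},\mathsf d_{\Phi_n})_\#\mu_0$. The couplings $(\Phi_n,\Phi_n)_\#\pi^n$ are cyclically monotone, and their marginals converge to laws on the line $\mathbb Re_1$. They therefore converge to the monotone coupling of Step 2.

The couplings $(\Psi,\Psi)_\#\pi^n$ have the same limit and live on a fixed finite set. Hence
$$\liminf_n\pi^n(C_i\times C_j)\ge(N-1)\eta\,\pi_{ij}.$$
Finally, $(N-1)\eta\to1$ as $N\to\infty$. Since all couplings have total mass one, this proves the theorem. ∎
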